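\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}

\title{Market Implementation of Differentiated Energy Services\\ for Indivisible Loads with a Polylogarithmic Reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forward market for Multiple-Arrival Multiple-Deadline (MAMD) energy services is known to have an efficient competitive equilibrium when every consumer is infinitesimal. This fails for indivisible loads. We show that a small reserve repairs it. Consider $n$ time slots and any number of indivisible consumers with power rates at most $\Delta$, possibly together with a continuum. Utilities satisfy standard regularity conditions but need not be concave. Then an exact efficient equilibrium exists after at most $O(\Delta\log^2 n)$ units are added to each slot, and for finite rational data it is computable in polynomial time. General bounds for nonconvex markets grow as a power of $n$. If each indivisible consumer is interested in a single service, then $O(\Delta\log^{3/2}n)$ units suffice, and we prove that this order is optimal in the worst case over arrival times and deadlines. For unrestricted menus the two bounds differ by a factor $\sqrt{\log n}$.
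\end{abstract}

\section{Introduction}

A supplier that relies on wind and sunshine has little control over when its power is available. It can compensate by selling contracts that leave the timing of delivery open. An MAMD service is such a contract: it promises a constant power for a given number of time slots, to be chosen by the supplier between an arrival time and a deadline. The overnight charging of an electric vehicle is the standard example.

The basic economic question is whether prices can coordinate a market for these contracts. Nayyar, Negrete-Pincetic, Poolla, and Varaiya~\cite{NNPVc} proved that an efficient competitive equilibrium exists for a continuum of loads with a common arrival time and deadline. Chen, Qiu, and Varaiya~\cite{CQV} introduced multiple deadlines. Mo, Chen, Qiu, and Varaiya~\cite[Theorem~3]{MCQV} proved the existence theorem for general MAMD services and a continuum of consumers, and they left the computation of an equilibrium open. The continuum is essential here, since two indivisible loads can already rule out an equilibrium. For finite populations, existence is known for sufficiently many identical consumers with a common window and a convex or concave utility~\cite{NNPVf}. Dahlin and Jain~\cite{DJ} obtain an equilibrium for uninterruptible loads after relaxing the integer constraints.

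The classical remedy for a nonconvex market is to perturb the supply. For $n$ slots and power rates at most $\Delta$, the Shapley--Folkman theorem~\cite{Starr,BR} gives a perturbation of order $\Delta n$. Nguyen and Vohra~\cite{NV} bound the excess demand for each good by a measure of complementarity. For an all-or-nothing load, that measure is of the order of the duration, which can again be $n$. Rounding by Spencer's theorem~\cite{Spencer85} gives order $\Delta\sqrt n$. We know of no earlier bound for general MAMD utilities that grows more slowly than a power of $n$.

In this paper, we extend the equilibrium theorem of~\cite{MCQV} to populations that contain any number of indivisible consumers, under the regularity conditions of Assumption~\ref{reg}. Suppose that the admissible arrival times and deadlines divide the horizon into $\nu$ periods. We prove that an exact efficient equilibrium exists once each slot receives a suitable reserve of at most
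\begin{enumerate}[(a)]
\item $O(\Delta\log(2\nu)\log(2n))$ in general;
\item $O(\Delta\log(2\nu)\sqrt{\log(2n)})$ if each indivisible consumer is interested in a single service;
\item $O(\Delta\nu^2)$, whatever the horizon, if the indivisible consumers share one power rate.
\end{enumerate}
None of these bounds depends on the number of consumers or on the utilities. With no indivisible consumers and a positive supply, the reserve is zero and we recover the theorem of~\cite{MCQV}. For finitely many consumer types with finite menus and rational data, the equilibrium in~(a) is computable in polynomial time, which answers the computational question of~\cite{MCQV} for such data. Finally, we construct markets of all-or-nothing unit loads, with $\nu=n$, that have no equilibrium unless the supply of some slot changes by $\Omega(\log^{3/2}n)$. Hence the worst-case reserve in case~(b) is $\Theta(\Delta\log^{3/2}n)$. In case~(a), a gap of $\sqrt{\log n}$ remains.

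The proofs connect the market, in both directions, to Tusn\'ady's problem on the discrepancy of axis-parallel rectangles. That discrepancy has order $\log^{3/2}n$ by the results of Nikolov~\cite{Nikolov} and Wei~\cite{Wei}, and we adapt the arguments of both. Neither result applies directly, because a flexible load does not occupy a fixed set of slots. For the upper bounds, we show that all loads can be scheduled according to one common ranking of the slots. For the lower bound, we must rule out every change of prices and every rescheduling.

Section~2 presents the services and a matching theorem for indivisible loads. Section~3 treats the forward market and contains the main result, Theorem~\ref{main}. Section~4 proves the lower bound, and Section~5 concludes.

\medskip\noindent\textsl{Notation}\\
We write $\underline n=\{1,\dots,n\}$, $[a]^+=\max\{a,0\}$, and $\R_+=[0,\infty)$. The all-ones vector is $\bm 1$, the indicator of an assertion is $\ind(\cdot)$, and vectors are compared entrywise. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. A number is called \emph{fractional} if it lies strictly between $0$ and $1$.

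\section{MAMD Services for Indivisible Loads}

This section recalls the model of~\cite{MCQV} and shows how closely indivisible loads can imitate divisible ones.

\subsection{Supply/Demand Model}

The horizon has $n$ slots, and a \emph{supply profile} is a vector $\bm h\in\R_+^n$. Integers $0=n_0<n_1<\dots<n_\nu=n$ give the admissible arrival times and deadlines. Slots $n_{\kappa-1}+1,\dots,n_\kappa$ form \emph{period} $\kappa$. A \emph{service} is a triple of integers $s=(r,a,d)$ with $0\le a<d\le\nu$ and $1\le r\le n_d-n_a$. It provides one unit of power in $r$ slots of the \emph{window} $I_s=\{n_a+1,\dots,n_d\}$. The set of all services is $\mathcal S$. The \emph{schedules} of $s$ form the polytope
\[
\mathcal B_s=\Big\{\bm u\in[0,1]^n \;\Big|\; u(j)=0\text{ for }j\notin I_s,\ \textstyle\sum_j u(j)=r\Big\}.
\]
Its vertices are its $(0,1)$-vectors, which we call \emph{on/off} schedules. A load that takes service $s$ at rate $l$ with schedule $\bm u$ draws the power profile $l\bm u$.

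A \emph{bundle} $\bm q\in\R_+^{\mathcal S}$ lists a quantity of each service. The bundles for which $\bm h$ is adequate form the set
\[
\mathcal Q(\bm h)=\Big\{\bm q\in\R_+^{\mathcal S}\;\Big|\;\textstyle\sum_s q_s\bm u_s\le\bm h\text{ for some }\bm u_s\in\mathcal B_s\Big\}.
\]
By the max-flow min-cut theorem, $\bm q\in\mathcal Q(\bm h)$ if and only if
\[
\sum_{s=(r,a,d)}q_s\big[r-|I_s\cap\mathcal Y|\big]^+\le\sum_{j\notin\mathcal Y}h_j\qquad\text{for all }\mathcal Y\subseteq\underline n .
\]
Once the slots of each period are sorted by supply, this is the structure tensor condition of~\cite{MCQV}. Thus $\mathcal Q(\bm h)$ is the production set of the supplier in that paper.

A vector $\bm p\in\R_+^n$ of slot prices induces the service prices
\begin{equation}\label{price}
\pi_s(\bm p)=\min_{\bm u\in\mathcal B_s}\bm p\cdot\bm u ,
\end{equation}
the sum of the $r$ lowest prices in the window. A schedule attaining the minimum is \emph{cheapest}. If $\bm u$ is cheapest and $\bm u'\in\mathcal B_s$ differs from it only in fractional entries of $\bm u$, then $\bm u'$ is cheapest too, because $\bm u+\varepsilon(\bm u-\bm u')\in\mathcal B_s$ for small $\varepsilon>0$.

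\subsection{Supply/Demand Matching}

Consider $m$ loads, each of which can choose among several pairs of a rate in $[0,\Delta]$ and a service. Put $L=\lceil\log_2 2\nu\rceil$ and $H=\lceil\log_2 3n\rceil$. We define the \emph{reserve} $R$ in three cases:
\begin{equation}\label{reserve}
\begin{aligned}
&\text{(a) no restriction:} && R=28\,\Delta LH;\\
&\text{(b) each load has at most one service at positive rates:} && R=34\,\Delta L\sqrt H;\\
&\text{(c) every positive rate equals }\Delta: && R=\big(\tfrac12(\nu+1)^2+4\big)\Delta .
\end{aligned}
\end{equation}
In case (b), different loads may have different services. We use three published facts.

\begin{enumerate}[(F1)]
\item \emph{Signed series} (\cite{Ban}; see \cite[Lemma~9]{Nikolov}). Let $\bm v_1,\dots,\bm v_N$ have Euclidean norm at most $1$, and let $\mathcal C$ be a symmetric convex body of standard Gaussian measure at least $1-1/(2N)$. Then there are signs $\chi_i\in\{\pm1\}$ with $\sum_{i\le t}\chi_i\bm v_i\in5\mathcal C$ for all $t\in\underline N$.
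\item \emph{From signs to rounding}~\cite{LSV}. Suppose that every column submatrix $A'$ of a real matrix $A$ admits a sign vector $\bm\chi$ with $\|A'\bm\chi\|_\infty\le\rho$. Then for every $\bm z$ with entries in $[0,1]$ there is a $(0,1)$-vector $\hat{\bm z}$ with $\|A(\hat{\bm z}-\bm z)\|_\infty\le\rho$.
\item The incidence matrix of the union of two laminar families of sets is totally unimodular~\cite[Chapter~41]{Schrijver}.
\end{enumerate}

The next theorem replaces a lottery for each load by a single choice. It nearly preserves the expected consumption in every slot, and it keeps all schedules cheapest.

\begin{thm}\label{match}
Let $\bm p\in\R_+^n$. Let load $i\in\underline m$ have a finite set $\mathcal K_i$ of options, these sets being disjoint. Option $k$ has a rate $l_k\in[0,\Delta]$, a service $s_k$, a weight $\lambda_k>0$, and a schedule $\bm u_k\in\mathcal B_{s_k}$ that is cheapest if $l_k>0$. Assume $\sum_{k\in\mathcal K_i}\lambda_k=1$ for all $i$, and let $R$ be given by any applicable case of~\eqref{reserve}. Then there are options $k(i)\in\mathcal K_i$ and cheapest on/off schedules $\hat{\bm u}_i\in\mathcal B_{s_{k(i)}}$ such that
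\[
\Big\|\sum_i l_{k(i)}\hat{\bm u}_i-\sum_k\lambda_kl_k\bm u_k\Big\|_\infty\le R/2 .
\]
\end{thm}

\begin{proof}
We may assume $\Delta>0$. Put $\bm y=\sum_k\lambda_kl_k\bm u_k$.

\medskip\noindent\emph{Step 1: a common ranking of the slots.}
Let $c_s=\sum_{k:s_k=s}\lambda_kl_k$, and consider only the services with $c_s>0$. These include the service of every option with positive rate. As in valley filling~\cite{GTL}, we select schedules by a quadratic criterion. Let $(\bar{\bm u}_s)$ solve
\begin{equation}\label{qp}
\min\ \tfrac12\sum_s c_s\|\bar{\bm u}_s\|^2\quad\text{subject to}\quad \bar{\bm u}_s\in\mathcal B_s,\quad\sum_sc_s\bar{\bm u}_s=\bm y .
\end{equation}
The problem is feasible, as one can average the given schedules of each service. Every $\bar{\bm u}_s$ is cheapest, since $\sum_sc_s\,\bm p\cdot\bar{\bm u}_s=\bm p\cdot\bm y=\sum_sc_s\pi_s(\bm p)$.

The constraints of~\eqref{qp} are linear, so Lagrange multipliers exist. Denote them by $\eta_j$ for the equation of slot $j$ and by $-c_s\theta_s$ for the duration equation of service $s$. For $j\in I_s$, the entry $\bar u_s(j)$ minimizes $t^2/2+(\eta_j-\theta_s)t$ over $t\in[0,1]$. Hence
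\begin{equation}\label{threshold}
\bar u_s(j)=\min\{1,[\theta_s-\eta_j]^+\}=\int_0^1\ind(\theta_s\ge\eta_j+\tau)\,d\tau,\qquad j\in I_s .
\end{equation}
We call $\theta_{s_k}$ the \emph{threshold} of option $k$. For a vector $\bm z$ indexed by the options, define
\[
Y_j(\bm z)=\sum_kz_kl_k\bar u_{s_k}(j),\qquad
S_{j,\theta}(\bm z)=\sum_{k:\ j\in I_{s_k},\ \theta_{s_k}\ge\theta}z_kl_k .
\]
Options of rate zero are omitted from these sums and from the sorted lists below. We have $Y(\bm\lambda)=\bm y$, and~\eqref{threshold} gives
\begin{equation}\label{average}
|Y_j(\bm z)|\le\max_{\theta\in\R}|S_{j,\theta}(\bm z)| .
\end{equation}

\medskip\noindent\emph{Step 2: choosing the options.}
Call a vector \emph{admissible} if it is nonnegative and sums to one on each $\mathcal K_i$. We shall find an integral admissible $\hat{\bm\lambda}$ with
\begin{equation}\label{goal}
\|Y(\hat{\bm\lambda})-\bm y\|_\infty\le R/2-2\Delta .
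\end{equation}
If an admissible vector has $N$ fractional entries, they belong to at most $N/2$ loads. When $N>2n$, some nonzero direction supported on these entries therefore preserves $Y$ and the sum on each $\mathcal K_i$. We move along it until another entry becomes integral. Repeating this, we reach an admissible $\bm\lambda^0$ with $Y(\bm\lambda^0)=\bm y$ and at most $2n$ fractional entries.

We also need a decomposition of the windows. Consider the dyadic subintervals of $\{1,\dots,2^{L-1}\}\supseteq\underline\nu$. Each period lies in exactly $L$ of them. The \emph{pieces} of a service $(r,a,d)$ are the maximal dyadic intervals contained in $\{a+1,\dots,d\}$. They partition this set, and there are at most two of each length, hence at most $2L$ in all.

\medskip\noindent\emph{Case (a).}
We combine the grouping device of~\cite{BF,Bohus} with a walk in a subspace, as in~\cite{Bansal,LM}, guided by the hyperbolic cosine potential of~\cite{Spencer77}. Start at $\bm\lambda^0$. Let $\bm\lambda$ now denote the current admissible vector, and suppose that it has $N>0$ fractional entries. Then $2\le N\le2n$.

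For each dyadic interval, list by decreasing threshold the fractional options that have it as a piece. Cut each list, from its beginning, into groups of $16L$ options and a shorter remainder. The lists have total length at most $2LN$, so there are at most $N/8$ groups. Let $\mathcal V$ be the space of vectors $\bm z$, supported on the fractional options, with $\sum z_k=0$ on each $\mathcal K_i$ and $\sum z_kl_k=0$ on each group. Its dimension $D$ satisfies
\[
3N/8\le D\le2n .
\]
The sum $S_{j,\theta}(\bm z)$ runs over initial segments of the $L$ lists whose intervals contain the period of $j$, and no option occurs in two of these lists. For $\bm z\in\mathcal V$, the complete groups cancel and fewer than $16L^2$ distinct terms remain. By the Cauchy--Schwarz inequality and~\eqref{average}, the linear forms $\alpha_j=Y_j/(4\Delta L)$ satisfy
\begin{equation}\label{norm}
|\alpha_j(\bm z)|\le\|\bm z\|\qquad\text{for all }\bm z\in\mathcal V .
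\end{equation}

Put $e_j=\alpha_j(\bm\lambda-\bm\lambda^0)$ and define
\[
\Phi=\sum_{j=1}^n\cosh e_j,\qquad\Psi=\frac14+\sum_k\lambda_k(1-\lambda_k),\qquad\Theta=\ln\Phi+2\ln\Psi .
\]
Note that $\Psi\le(N+1)/4\le3N/8\le D$. Take an orthogonal basis of $\mathcal V$ whose vectors have lengths in $[1/2,1]$. For a basis vector $\bm z$, let $\delta_+$ and $\delta_-$ be the largest numbers in $(0,1]$ for which $\bm\lambda+\delta_+\bm z$ and $\bm\lambda-\delta_-\bm z$ are admissible. We call $\delta_+\bm z$ and $-\delta_-\bm z$ \emph{moves}.

By~\eqref{norm}, the sum of $\alpha_j(\bm z)^2/\|\bm z\|^2$ over the basis is at most one for each $j$. So some basis vector satisfies
\[
\sum_j\alpha_j(\bm z)^2\cosh e_j\le\Phi\|\bm z\|^2/D .
\]
Let $\bm w$ be one of its two moves, drawn at random with mean zero, and put $v=\E\|\bm w\|^2$. We have $|\alpha_j(\bm w)|\le1$, and $\cosh(e+t)\le\cosh e+t\sinh e+t^2\cosh e$ for $|t|\le1$. Therefore
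\[
\E\,\Phi(\bm\lambda+\bm w)\le(1+v/D)\,\Phi(\bm\lambda),\qquad\E\,\Psi(\bm\lambda+\bm w)=\Psi(\bm\lambda)-v .
\]
By concavity of the logarithm, the expected change of $\Theta$ is at most $v/D-2v/\Psi\le-v/D\le-v/(2n)$. Hence some move satisfies
\begin{equation}\label{move}
\Theta(\bm\lambda+\bm w)-\Theta(\bm\lambda)+\frac{\|\bm w\|^2}{2n}\le0 .
\end{equation}
To leave room for numerical error, we accept any move for which the left side of~\eqref{move} is at most $1/(16n)$. We make that move and repeat.

Integral entries never change again. So at most $2n$ moves create a new integral entry, and together they raise $\Theta$ by at most $1/8$. Any other move has $\delta_\pm=1$, hence $\|\bm w\|\ge1/2$, and it lowers $\Theta$ by at least $1/(16n)$. Initially $\Theta\le\ln n+2\ln\frac{2n+1}4$, and always $\Theta\ge\ln n+2\ln\frac14$. The walk thus ends at an integral $\hat{\bm\lambda}$ after $O(nH)$ moves. There $\Psi=1/4$, so $\Phi\le e^{1/8}n(2n+1)^2$ and $|e_j|\le\ln(2\Phi)\le3\ln(3n)$. It follows that $\|Y(\hat{\bm\lambda})-\bm y\|_\infty\le12\Delta LH$, which gives~\eqref{goal}.

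\medskip\noindent\emph{Case (b).}
Here we follow Nikolov~\cite{Nikolov}, with the thresholds supplying the order of the signed series. At most $n$ loads have fractional entries in $\bm\lambda^0$. For such a load $i$, let $l_i^-\le l_i^+$ be the extreme rates among its fractional options. Shift its weight onto options with these rates, preserving its mean rate. This does not change $Y$, because the load has at most one service $s(i)$ at positive rates. If $l_i^-=l_i^+$, one option can take all the weight. Each remaining load has one variable in $[0,1]$ to be rounded, with the column $(l_i^+-l_i^-)\bar{\bm u}_{s(i)}$.

Take any subset of these loads and sort it by decreasing threshold. Let $\bm v_i$ be the indicator vector of the pieces of $s(i)$, multiplied by $(l_i^+-l_i^-)/(\Delta\sqrt{2L})$. Then $\|\bm v_i\|\le1$. In the space indexed by dyadic intervals $A$, put
\[
\mathcal C=\Big\{\bm w\;\Big|\;\Big|\sum_{A\ni\kappa}w_A\Big|\le2\sqrt{L\ln(3n)}\ \text{ for all }\kappa\in\underline\nu\Big\}.
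\]
For a standard Gaussian vector each of these sums has variance $L$. So the complement of $\mathcal C$ has measure at most $2\nu/(3n)^2<1/(2n)$. We may therefore apply (F1) to the intersection of $\mathcal C$ with a large ball. The resulting signs satisfy, for all $j$ and $\theta$,
\[
\Big|\sum_{i:\ j\in I_{s(i)},\ \theta_{s(i)}\ge\theta}\chi_i(l_i^+-l_i^-)\Big|\le\Delta\sqrt{2L}\cdot10\sqrt{L\ln(3n)}\le15\Delta L\sqrt H .
\]
By~\eqref{threshold}, the signed sum of the columns obeys the same bound in every slot. Now (F2) gives~\eqref{goal}.

\medskip\noindent\emph{Case (c).}
For each window, list the options with that window by decreasing threshold. The initial segments of these lists form a laminar family, and the sets $\mathcal K_i$ form another. By (F3), there is an integral admissible $\hat{\bm\lambda}$ whose sum on each initial segment is the floor or the ceiling of the sum of $\bm\lambda^0$. A slot of period $\kappa$ lies in $\kappa(\nu+1-\kappa)\le(\nu+1)^2/4$ windows. Thus $|S_{j,\theta}(\hat{\bm\lambda}-\bm\lambda^0)|\le\Delta(\nu+1)^2/4$, and~\eqref{average} gives~\eqref{goal}.

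\medskip\noindent\emph{Step 3: on/off schedules.}
Let $k(i)$ be the option selected by $\hat{\bm\lambda}$. A load of rate zero receives any cheapest on/off schedule. For the other loads, form the matrix with rows $\bar{\bm u}_{s_{k(i)}}$. We round it by the method of Beck and Fiala~\cite{BF}.

Suppose that the matrix has $N>0$ fractional entries. Its row sums are integers, so at most $N/2$ rows contain such entries. At most $N/3$ columns contain three or more of them. As $N/2+N/3<N$, some nonzero change of the fractional entries preserves all row sums and the rate-weighted sums of these columns. We follow it until another entry becomes integral, and repeat. The weighted sum of a column can change only when at most two of its entries are still fractional, so it changes by at most $2\Delta$ in total. Only fractional entries are altered, so the final rows $\hat{\bm u}_i$ are cheapest. Together with~\eqref{goal}, this proves the theorem.
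\end{proof}

Formula~\eqref{threshold} explains why the error is small. Draw slot $j$ in the plane at time $j$ and height $\eta_j$. Up to averaging over $\tau$, each load occupies the slots that lie within its window and below its threshold. It therefore behaves like a rectangle, although it may have exponentially many schedules, and even when all slot prices are equal.

\section{A Forward Market with Indivisible Consumers}

The market is that of~\cite{MCQV}, with a more general population.
\begin{enumerate}[1)]
\item Supply: a profile $\bm h$ is available at no cost and is known before trading.
\item Services: the traded products are the elements of $\mathcal S$.
\item Consumers: the population is the disjoint union of $m\ge0$ \emph{indivisible} consumers, each of mass one, and a continuum $[0,1]$ with Lebesgue measure. The continuum may be absent. We write $\mu$ for the resulting measure. Consumer $x$ has a \emph{menu} $\mathcal M(x)\subseteq\R_+\times\mathcal S$ of \emph{orders} $(l,s)$ and a utility $U(x,l,s)$ on it. Orders of rate zero are always available and have utility zero.
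\end{enumerate}
The following regularity conditions are in force throughout. They hold automatically for finitely many consumer types with finite menus.

\begin{assum}\label{reg}
Each $\mathcal M(x)$ is compact and each $U(x,\cdot)$ is upper semicontinuous. The graph of $\mathcal M$ and the function $U$ are Borel. For some integrable Borel function $\beta$, we have $l+|U(x,l,s)|\le\beta(x)$ on $\mathcal M(x)$.
\end{assum}

These conditions are not listed in~\cite{MCQV}, but conditions of this kind are required by the theorems of Aumann used there. Some restriction is unavoidable. For example, a continuum with $n=1$, $h_1=1$, and $U=l\,\ind(l<1)$ has no welfare-maximizing allocation.

From now on, $\Delta$ is the largest rate in the menu of an indivisible consumer, and $\Delta=0$ if $m=0$. The three cases of~\eqref{reserve} refer to the menus of the indivisible consumers only.

\subsection{Social Welfare Maximization}

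An \emph{allocation} is a measurable choice of orders $(l(x),s(x))\in\mathcal M(x)$. Its welfare and its bundle are
\[
W=\int U(x,l(x),s(x))\,d\mu,\qquad q_s=\int l(x)\ind(s(x)=s)\,d\mu .
\]
It is \emph{feasible} for $\bm h$ if $\bm q\in\mathcal Q(\bm h)$, and \emph{efficient} if it has the greatest welfare among feasible allocations. An order is \emph{optimal} for $x$ at prices $\bm\pi$ if it maximizes $U(x,l,s)-l\pi_s$ over $\mathcal M(x)$.

We first let the planner assign lotteries to the indivisible consumers. The argument is the duality argument of~\cite{NNPVc,MCQV}, except that we price the $n$ slots in place of the entries of the structure tensor.

\begin{lem}\label{relax}
Let $\bm b\in\R^n$ have positive entries. There are slot prices $\bm p\in\R_+^n$, a measurable choice of an order and an on/off schedule on the continuum, and a finite lottery over orders with on/off schedules for each indivisible consumer, with the following properties. Outside a null set of consumers, every order used is optimal at $\bm\pi(\bm p)$, and its schedule is cheapest if its rate is positive. The total expected power profile $\bm y^0$ satisfies $\bm y^0\le\bm b$, with $y_j^0=b_j$ whenever $p_j>0$.
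\end{lem}

\begin{proof}
Define
\[
\Gamma(x)=\big\{(v,l\bm u)\mid(l,s)\in\mathcal M(x),\ \bm u\in\mathcal B_s\cap\{0,1\}^n,\ -\beta(x)\le v\le U(x,l,s)\big\}.
\]
These sets are compact and contain the origin. The correspondence $\Gamma$ is integrably bounded and has a Borel graph. Hence $\int_0^1\Gamma(x)\,dx$ is convex and compact~\cite[Theorems~1 and~4]{Aumann}, and the maximum of a linear function over it is the integral of the pointwise maxima~\cite[Section~D.II.4]{Hildenbrand}. Let $\mathcal G$ be the Minkowski sum of this integral, if the continuum is present, and the convex hulls of the sets $\Gamma(i)$ of the indivisible consumers.

Let $(v^0,\bm y^0)$ maximize $v$ over the points $(v,\bm y)\in\mathcal G$ with $\bm y\le\bm b$. The origin is strictly feasible. So there is $\bm p\ge\bm0$ such that $\bm p\cdot(\bm b-\bm y^0)=0$ and $(v^0,\bm y^0)$ maximizes $v-\bm p\cdot\bm y$ over $\mathcal G$.

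Write $(v^0,\bm y^0)$ as the integral of a measurable selection of $\Gamma$ plus finite convex combinations, with positive weights, of points of the sets $\Gamma(i)$. Outside a null set, each point $(v,l\bm u)$ involved maximizes $v-l\,\bm p\cdot\bm u$ over its own set $\Gamma(x)$. For such a point, $v=U(x,l,s)$, $l\,\bm p\cdot\bm u=l\pi_s(\bm p)$, and $(l,s)$ is optimal. On the continuum, the order and the schedule can be read off measurably: $l=\|l\bm u\|_\infty$, and we take the first suitable pair $(s,\bm u)$ in a fixed finite list.
\end{proof}

\subsection{Competitive Equilibrium}

As in~\cite{MCQV}, a \emph{competitive equilibrium} for the supply $\bm h$ consists of prices $\bm\pi\in\R^{\mathcal S}$, an allocation, and a production bundle $\bm q$ such that:
\begin{enumerate}[1)]
\item the order of $\mu$-almost every consumer, and so of every indivisible one, is optimal at $\bm\pi$;
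\item $\bm q$ maximizes the revenue $\bm\pi\cdot\bm q$ over $\mathcal Q(\bm h)$;
\item $\bm q$ equals the bundle of the allocation.
\end{enumerate}
We need the first welfare theorem in the following form.

\begin{lem}\label{welfare}
Consider a lottery over finitely many allocations whose expected bundle lies in $\mathcal Q(\bm h)$. Its expected welfare is at most the welfare of any competitive equilibrium for $\bm h$. In particular, every competitive equilibrium is efficient.
\end{lem}

\begin{proof}
Let $W,\bm q$ belong to the equilibrium and $W',\bm q'$ to the random allocation. Conditions~1) and~3) give $W-\bm\pi\cdot\bm q\ge\E W'-\bm\pi\cdot\E\bm q'$. Condition~2) gives $\bm\pi\cdot\bm q\ge\bm\pi\cdot\E\bm q'$. Add the two inequalities.
\end{proof}

For example, take $\bm h=[1~1~1]$, $\nu=1$, and two indivisible consumers, each of whom either buys one unit of the service $(2,0,1)$, with utility one, or buys nothing. At most one can be served. Serving each with probability $3/4$ is feasible in expectation and has welfare $3/2$. So there is no equilibrium, and some adjustment of the supply is necessary. Our main theorem bounds it.

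\begin{thm}\label{main}
Suppose that Assumption~\ref{reg} holds, and let $R$ be given by any applicable case of~\eqref{reserve}. Let $\bm h\in\R_+^n$, with all entries positive if $\Delta=0$. Then there is a supply profile $\bm h'$ with
\[
\bm h\le\bm h'\le\bm h+R\bm1
\]
for which an efficient competitive equilibrium exists. Its prices have the form~\eqref{price}, and its orders can be delivered from $\bm h'$ by on/off schedules. If there is no continuum and $\bm h$ and all rates are integral, then $\bm h'$ is integral.
\end{thm}

\begin{proof}
Apply Lemma~\ref{relax} with $\bm b=\bm h+(R/2)\bm1$, and set $\bm\pi=\bm\pi(\bm p)$. Keep the orders and schedules of the continuum. Apply Theorem~\ref{match} to the lotteries of the indivisible consumers. Each of them receives an order from its own lottery, so condition~1) holds. Let $\bm q$ be the bundle of this allocation, so that condition~3) holds as well.

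The total power profile $\bm y$ satisfies $\|\bm y-\bm y^0\|_\infty\le R/2$. Therefore $\bm y\le\bm h+R\bm1$, and $y_j\ge h_j$ whenever $p_j>0$. Define
\[
h'_j=\max\{h_j,y_j\},\qquad j\in\underline n .
\]
This profile lies in the required range and has the stated integrality property. It also satisfies $\bm y\le\bm h'$ and $\bm p\cdot\bm y=\bm p\cdot\bm h'$.

Averaging the schedules used for each service shows that $\bm q\in\mathcal Q(\bm h')$. All schedules used at positive rates are cheapest, so $\bm\pi\cdot\bm q=\bm p\cdot\bm y=\bm p\cdot\bm h'$. If $\bm q'\in\mathcal Q(\bm h')$ is delivered by schedules $\bm u_s$, then
\[
\bm\pi\cdot\bm q'\le\sum_sq'_s\,\bm p\cdot\bm u_s\le\bm p\cdot\bm h' .
\]
This proves condition~2). Efficiency follows from Lemma~\ref{welfare}.
\end{proof}

For $m=0$ we have $\bm h'=\bm h$, which is the conclusion of~\cite[Theorem~3]{MCQV}. Positivity cannot be dropped in that case: with $n=1$, $h_1=0$, and $U=\sqrt l$, no price clears the market.

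The equilibrium in Theorem~\ref{main} is exact. Prices are the same for everyone, and no side payments are needed. A supplier that cannot add power may withhold a little of it instead.

\begin{cor}\label{withhold}
In the setting of Theorem~\ref{main}, suppose that $h_{\min}=\min_jh_j>R$. Then some $\bm h'$ with $\bm h-R\bm1\le\bm h'\le\bm h$ has a competitive equilibrium whose welfare is at least $1-R/h_{\min}$ times that of any allocation feasible for $\bm h$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{main} to $\bm h-R\bm1$. With $\alpha=1-R/h_{\min}$, we get $\bm h'\ge\alpha\bm h$. Take an allocation feasible for $\bm h$ with probability $\alpha$, and serve nobody otherwise. The expected bundle lies in $\mathcal Q(\bm h')$, so Lemma~\ref{welfare} applies.
\end{proof}

The prices of~\cite{MCQV} are built from $\prod_\kappa(n_\kappa-n_{\kappa-1}+1)$ multipliers, a number that can reach $2^n$. Ours are built from $n$ slot prices, which makes them computable.

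\begin{thm}\label{compute}
Suppose that the continuum, if present, consists of finitely many intervals of identical consumers, that all menus are finite and explicitly listed, and that all data are rational. Then the supply, prices, orders, and on/off schedules of Theorem~\ref{main}, with $R$ from case~(a), can be computed deterministically in polynomial time.
\end{thm}

\begin{proof}
Treat each indivisible consumer and each interval as a type. Let $k$ range over the pairs of a type and an order in its menu, with mass $\mu_k$, rate $l_k$, service $s_k$, and utility $U_k$. Solve the linear program
\[
\max\sum_k\mu_k\lambda_kU_k\quad\text{subject to}\quad\sum_k\mu_kl_k\bm f_k\le\bm b,\qquad\bm f_k\in\lambda_k\mathcal B_{s_k},
\]
where the $\lambda_k$ are nonnegative and sum to one for each type. It has polynomial size. Let $\bm p$ be an optimal dual vector for the supply constraints. An optimal solution maximizes the Lagrangian. So each order with $\lambda_k>0$ is optimal at $\bm\pi(\bm p)$, and $\bm f_k/\lambda_k$ is cheapest if $l_k>0$. Express $\bm f_k/\lambda_k$ as a convex combination of at most $n+1$ vertices, and subdivide the intervals accordingly. With complementary slackness, this gives the output of Lemma~\ref{relax}.

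The convex quadratic program~\eqref{qp} is solvable exactly in polynomial time~\cite{KTK}, and its multipliers are then found by linear programming. Steps~2 and~3 of Theorem~\ref{match} make polynomially many updates. Each direction is a rational vector of polynomial size, determined by the data and the current set of fractional entries. Each update therefore multiplies the common denominator of the current vector by an integer of polynomial length. An acceptable move is found by evaluating the left side of~\eqref{move} to within $1/(32n)$ for the at most $4n$ moves and taking the smallest value.
\end{proof}

\section{Necessity of the Reserve}

We now show that the order $\log^{3/2}n$ cannot be improved. Since the supplier may discard power, it is not enough to force a large imbalance of unknown sign. We need an overload. The following lemma is a one-sided version of the theorem of Wei~\cite{Wei}. Its proof is Wei's digit-by-digit argument, with the oscillation of a function replaced by the excess of its maximum over its mean.

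\begin{lem}\label{imbalance}
Let $B\ge1$ be an integer, $K=216^2B$, and $N=3^KB$. There are $d_1,\dots,d_N\in\{1,\dots,2\cdot3^K\}$ such that, for every $\bm\chi\in\{\pm1\}^N$, the largest entry of the array
\[
Z(y,t)=\sum_{i\le t}\chi_i\ind(y\le d_i),\qquad1\le y\le2\cdot3^K,\quad t\in\underline N,
\]
exceeds the mean of its entries by at least $\gamma=K\sqrt B/108=432B^{3/2}$.
\end{lem}

\begin{proof}
For an interval $J\subseteq\underline N$ and a function $f$ on $\underline N$, put
\[
e_J(f)=\max_{t\in J}f(t)-\frac1{|J|}\sum_{t\in J}f(t).
\]
This functional is nonnegative and convex. Adding a function $g$ to $f$ changes it by at most $\max_Jg-\min_Jg$. We shall also use the following consequence of H\"older's inequality, valid for a bounded random variable $X$ that is not almost surely zero:
\begin{equation}\label{holder}
\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}.
\end{equation}

Choose words $\xi_1,\dots,\xi_N\in\{-1,0,1\}^K$ independently and uniformly, and fix $\bm\chi$ for the moment. For a word $\omega$ of length $k$, let $\varphi_i(\omega)$ be $1$, $1/2$, or $0$ according as the first $k$ letters of $\xi_i$ are lexicographically greater than, equal to, or less than $\omega$. Put $F_\omega(t)=\sum_{i\le t}\chi_i\varphi_i(\omega)$. For $k<K$, the average of these functions over the three one-letter extensions of $\omega$ is
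\begin{equation}\label{children}
f_\omega(t)=F_\omega(t)+\frac13\sum_{i\le t:\ \xi_i\text{ begins with }\omega}\chi_i\,\xi_{i,k+1}.
\end{equation}
Let $\mathcal J_k$ be the partition of $\underline N$ into consecutive intervals of length $3^kB$. Let $P_k$ be the average of $e_J(F_\omega)$ over the words $\omega$ of length $k$ and $J\in\mathcal J_k$. Let $Q_k$ be the average of $e_J(f_\omega)$ over the words $\omega$ of length $k$ and $J\in\mathcal J_{k+1}$. The latter average has $N/(3B)$ terms, and $P_{k+1}\ge Q_k$ by convexity. We write $\E_k$ for the expectation conditional on the first $k$ letters of all words.

\medskip\noindent\emph{The expected gain.}
Fix $\omega$ of length $k$ and $J\in\mathcal J_{k+1}$, with thirds $J_1,J_2,J_3$ in order. Let $t_a$ be the first maximizer of $F_\omega$ on $J_a$. Then
\[
3\max_Jf_\omega\ge f_\omega(t_1)+f_\omega(t_2)+f_\omega(t_3)+|f_\omega(t_3)-f_\omega(t_1)| .
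\]
Since $\E_kf_\omega=F_\omega$, it follows that
\[
\E_ke_J(f_\omega)\ge\frac13\sum_{a=1}^3e_{J_a}(F_\omega)+\frac13\E_k|f_\omega(t_3)-f_\omega(t_1)| .
\]
Let $m_{\omega,J}$ count the indices $i\in J_2$ for which $\xi_i$ begins with $\omega$, and let $X$ be the sum of $\chi_i\xi_{i,k+1}$ over them. By~\eqref{children}, $f_\omega(t_3)-f_\omega(t_1)$ is $X/3$ plus a conditionally independent variable. As $X$ is conditionally symmetric, the conditional mean absolute value of this difference is at least $\E_k|X|/3$. Moreover, $\E_kX^2=2m_{\omega,J}/3$ and $\E_kX^4\le3(\E_kX^2)^2$, so~\eqref{holder} gives $\E_k|X|\ge\sqrt{2m_{\omega,J}}/3$. Thus
\begin{equation}\label{gain}
\E_kQ_k\ge P_k+G_k,
\end{equation}
where $G_k$ is the average of $\sqrt{2m_{\omega,J}}/27$ over $\omega$ and $J$.

The sum $G=\sum_{k<K}G_k$ does not depend on $\bm\chi$. Each $m_{\omega,J}$ is binomial with mean $B$ and second moment at most $2B^2$. Applying~\eqref{holder} to $\sqrt{m_{\omega,J}}$ gives $\E\sqrt{2m_{\omega,J}}\ge\sqrt B$, so $\E G\ge4\gamma$. For each $J$, the average of $m_{\omega,J}$ over $\omega$ is exactly $B$. So $G\le4\sqrt2\,\gamma$ always, by concavity. Consequently
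\begin{equation}\label{good}
\Pr(G\ge2\gamma)\ge\frac{2}{4\sqrt2-2}>\frac12 .
\end{equation}

\medskip\noindent\emph{The fluctuations.}
Changing one letter $\xi_{i,k+1}$ adds to a single function $f_\omega$ a step of height at most $2/3$. This step is constant on every $J$ that does not contain $i$. So $Q_k$ changes by at most $2B/N$. The bounded differences inequality~\cite{McD} states that a function $Q$ of $N$ independent variables, each of which can change it by at most $c$, satisfies $\E e^{\tau(Q-\E Q)}\le e^{\tau^2Nc^2/8}$ for all real $\tau$. We apply it conditionally for each $k$. For $T=\sum_{k<K}(Q_k-\E_kQ_k)$, this gives $\E e^{\tau T}\le e^{\tau^2KB^2/(2N)}$, and hence
\[
\Pr(T\le-\gamma)\le\exp\Big(-\frac{\gamma^2N}{2KB^2}\Big)=e^{-2N}.
\]
Since $2^Ne^{-2N}<1/2$, by~\eqref{good} we can fix words for which $G\ge2\gamma$ and $T>-\gamma$ for all $\bm\chi$ at once. Summing~\eqref{gain}, we obtain $P_K\ge P_0+G+T\ge\gamma$.

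Finally, rank the words of length $K$ lexicographically from $1$ to $3^K$, and put $d_i=2\operatorname{rank}(\xi_i)-1$. For the word $\omega$ of rank $a$, the function $F_\omega$ is the average of $Z(2a-1,\cdot)$ and $Z(2a,\cdot)$. By convexity, the average of $e_{\underline N}(Z(y,\cdot))$ over $y$ is at least $P_K\ge\gamma$. The claim follows.
\end{proof}

We turn this array into a market in which rescheduling costs more than it can gain.

\begin{thm}\label{lower}
There is a constant $c_0>0$ such that, for every sufficiently large $n$, there is a market with $\nu=n$ and an integral supply $\bm h$ with the following properties. It has finitely many consumers, each of whom buys either one unit of a single specified service or nothing. No $\bm h'\in\R_+^n$ with
\[
\|\bm h'-\bm h\|_\infty\le c_0(\ln n)^{3/2}
\]
has a competitive equilibrium, whatever the form of the prices.
\end{thm}

\begin{proof}
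Take $B,K,N$, and $d_i$ from Lemma~\ref{imbalance}, and first let $n=2\cdot3^KN$. Every slot is its own period. Identify the pair $(y,t)$ with the slot $(y-1)N+t$, and define
\[
A_i=\{(y,t)\mid y\le d_i,\ t\ge i\},\qquad r_i=|A_i|,\qquad M=\sum_{i=1}^Nr_i,\qquad w_{(y,t)}=M(N+1-t).
\]
Let $\sigma_j$ be the number of sets $A_i$ containing slot $j$. Put $c=\lceil100B^{3/2}\rceil$ and $h_j=\lceil\sigma_j/2\rceil+c$. There are two kinds of consumers.
\begin{enumerate}[1)]
\item For each $i\in\underline N$, a \emph{long} consumer wants the service $(r_i,0,d_iN)$, with utility $r_i+\sum_{j\in A_i}w_j$.
\item For each slot $j$, there are $2c+1$ \emph{short} consumers. Each wants the service $(1,j-1,j)$, with utility $w_j$.
\end{enumerate}

Suppose that $\|\bm h'-\bm h\|_\infty\le c$ and that an equilibrium exists for $\bm h'$, with welfare $W$. We have
\begin{equation}\label{slack}
0\le h'_j-\sigma_j/2\le2c+1/2\qquad\text{for all }j .
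\end{equation}
Serve each long consumer $i$ with probability $1/2$, in the slots $A_i$. Serve each short consumer of slot $j$ with probability $(h'_j-\sigma_j/2)/(2c+1)$. This lottery uses exactly $\bm h'$ in expectation, so Lemma~\ref{welfare} gives
\begin{equation}\label{below}
W\ge\bm w\cdot\bm h'+M/2 .
\end{equation}

Let $\mathcal P$ be the set of long consumers served in the equilibrium. The equilibrium bundle lies in $\mathcal Q(\bm h')$. So these consumers have schedules $\bm u_i$, not necessarily on/off, such that at most $h'_j-\sum_{i\in\mathcal P}u_i(j)$ short consumers are served in slot $j$. Put
\[
\varepsilon_i=\sum_{j\notin A_i}u_i(j)=\sum_{j\in A_i}(1-u_i(j)).
\]
Within the window of consumer $i$, every value of $w$ outside $A_i$ exceeds every value inside $A_i$ by at least $M$. Hence $\bm w\cdot\bm u_i\ge\sum_{j\in A_i}w_j+M\varepsilon_i$, and
\begin{equation}\label{above}
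W\le\bm w\cdot\bm h'+\sum_{i\in\mathcal P}(r_i-M\varepsilon_i).
\end{equation}
Comparing~\eqref{below} and~\eqref{above}, we get $\sum_{i\in\mathcal P}r_i\ge M/2$ and $\sum_{i\in\mathcal P}\varepsilon_i\le1/2$.

Let $\chi_i=1$ for $i\in\mathcal P$ and $\chi_i=-1$ otherwise. The array of Lemma~\ref{imbalance} is $Z(j)=\sum_{i:j\in A_i}\chi_i$. Its entries sum to $\sum_i\chi_ir_i\ge0$. On the other hand, the number of $i\in\mathcal P$ with $j\in A_i$ is at most $\sum_{i\in\mathcal P}(u_i(j)+\varepsilon_i)\le h'_j+1/2$. By~\eqref{slack}, for every $j$,
\[
Z(j)\le2h'_j+1-\sigma_j\le4c+2<432B^{3/2}.
\]
This contradicts Lemma~\ref{imbalance}.

The construction uses $n(B)=2B\cdot9^{216^2B}$ slots, and $\ln n(B)\le CB$ for an absolute constant $C$. For a general $n\ge n(1)$, take the largest $B$ with $n(B)\le n$ and append slots that lie in no consumer's window. They do not affect the argument. Since $\ln n\le C(B+1)\le2CB$, we have $c\ge100(2C)^{-3/2}(\ln n)^{3/2}$.
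\end{proof}

These markets fall under case~(b) with $\Delta=1$, and any other $\Delta>0$ is obtained by scaling. Theorems~\ref{main} and~\ref{lower} therefore show that the worst-case reserve for single-service consumers on $n$ slots is $\Theta(\Delta\log^{3/2}n)$. The lower bound is asymptotic, and its constant is very small. It also needs many distinct arrival times and deadlines: by case~(c), a bounded reserve suffices for unit loads when $\nu$ is fixed.

\section{Conclusions and Future Work}

Under Assumption~\ref{reg}, the equilibrium theorem for MAMD services extends from a continuum to populations with any number of indivisible consumers. The price is a reserve per slot that is polylogarithmic in the horizon and independent of the population size. For finite rational data, an equilibrium meeting the general bound is computable in polynomial time.

We have determined the order of the worst-case reserve for single-service consumers. For unrestricted menus we have shown only that it lies between the orders $\Delta\log^{3/2}n$ and $\Delta\log^2n$. A consumer who is indifferent between two services has two thresholds, so the single ordering used in case~(b) is no longer available. Closing this gap is the main open question. It is also natural to ask whether the reserve can be polylogarithmic in $\nu$ alone, and how much reserve is needed when the supply is uncertain.

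\end{document}
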